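# The price of commitment in continuous-time episodic Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-horizon continuous-time Markov decision process, the agent may either be free to change its action at any moment or be committed to it until the next jump. We determine how much commitment can cost. With $S$ states and nonnegative rewards, the worst-case ratio of the two optimal values lies between $\ln S-3$ and $\ln S+7$, for every horizon and every number of actions greater than one. With reward rates in $[0,1]$, the worst-case difference is exactly half of the longest mean holding time. We also find the exact worst-case ratio when the committed agent is given extra time.

## 1 Introduction

Continuous-time Markov decision processes (CTMDPs) are standard models for queueing control, maintenance and dynamic pricing. Their finite-horizon theory has two branches. In the one going back to Miller (1968), the agent is *flexible*: it may change its action at any instant, and its optimal value $U$ solves a Hamilton–Jacobi–Bellman (HJB) equation. In the semi-Markov branch (Mamer 1986, Huang and Guo 2011), the agent is *committed*: it keeps each action until the next jump, and its optimal value $V$ solves an integral equation.

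Gao and Zhou (2022) obtained square-root regret bounds for learning a tabular episodic CTMDP with committed policies. Section 2.1 of their arXiv version presents both equations and describes them as equivalent. Their regret analysis uses only the integral equation, so it does not depend on that description. The two solutions can in fact differ, which leads to the question of this paper: *how much of the HJB value can be secured by an agent that acts only at jumps?*

One might expect the answer to deteriorate with the number of jumps, since the committed agent is at a disadvantage in every sojourn. We show that the losses do not accumulate. Theorem 1 gives
$$U\le(\ln S+7)\,V$$
for every model with $S$ states and nonnegative rewards, whatever its rates, horizon and number of actions. Theorem 2 shows that the ratio can reach $\ln S-3$ with two actions. Theorem 3 gives two sharp bounds that do not involve $S$. One of them implies $U-V\le 1/(2\lambda_{\min})$ for reward rates in $[0,1]$, where $\lambda_{\min}$ is the smallest jump rate.

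The proofs have to overcome three difficulties.

- **(a)** The rates may span arbitrarily many scales. Smoothing $V$ with one exponential kernel controls only the actions that are faster than the kernel. We use all kernels together and let the two agents' clocks run at different speeds.

- **(b)** This comparison gives the committed agent some extra time. To take it back, we prove that $V(x,t)/t^{7S}$ is nonincreasing in $t$. A direct argument yields an exponent proportional to the number of actions, and a self-bounding inequality removes that dependence.

- **(c)** The natural examples for a logarithmic gap use nearly deterministic delays, which take many states to build. To reach $\ln S$ with leading constant one, we replace them by a single controlled birth chain.

That the two policy classes differ is known. In formal verification they are called late and early schedulers (Neuhäußer et al. 2009). Rabe and Schewe (2011) prove the existence of optimal schedulers in both classes, and Butkova et al. (2015) give an algorithm for both values. Meng et al. (2026) study learning with flexible policies and stress the distinction from the model of Gao and Zhou. For discounted infinite-horizon problems the two values coincide (Feinberg 2004). We know of no earlier determination of their worst-case ratio or difference over a finite horizon.

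A related literature bounds the loss from freezing controls on a fine time grid. Smoothing a value function to obtain a supersolution is an idea we take from there (Krylov 1999). The preprint of Zhong (2026) concerns the cost of holding actions fixed in jump control. Its references suggest that it belongs to this literature, but we have not seen its full text. Our bound in (b) is a controlled analogue of the steepest increase property of phase-type distributions (O'Cinneide 1999, Yao 2002). The construction in (c) combines the equal-revenue example familiar from pricing with the factor $1/e$ in stopping at a last arrival (Bruss 2000, Wästlund 2011).

Section 2 sets up the model, and Section 3 defines the functions used to compare the two values. Sections 4 and 5 give the results and two examples. The proofs are in Section 6, and Section 7 lists open questions.

## 2 Two Classes of Policies in a Tabular CTMDP

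The state space $\mathcal S$ and action space $\mathcal A$ are finite, of sizes $S$ and $A$. While action $a$ is in force at state $x$, reward accrues at rate $r(x,a)$ and a jump occurs at rate $\lambda(x,a)$. The jump leads to $y$ with probability $p(y|x,a)$. Self-transitions are allowed and count as jumps, although our lower bounds do not use them.

**Assumption 1.** For all $(x,a)$, we have $r(x,a)\ge0$ and $\lambda(x,a)>0$.

Write $\lambda_{\min}=\min_{x,a}\lambda(x,a)$ and $P^a\varphi(x,\cdot)=\sum_y p(y|x,a)\varphi(y,\cdot)$. When $(x,a)$ is clear, we abbreviate $r(x,a)$ and $\lambda(x,a)$ to $r$ and $\lambda$.

A committed policy chooses an action at time zero and after each jump. A flexible policy may also change it between jumps. Both may use the history and the clock. Let $V(x,t)$ and $U(x,t)$ be their respective optimal expected rewards from state $x$ with time $t$ remaining. Both functions are nondecreasing in $t$, and $0\le V\le U$.

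**Remark 1.** A nonnegative payment at a jump can be replaced by its expected rate without changing the value of any policy. The model therefore covers maximizing the probability of reaching a goal by a deadline.

### 2.1 Dynamic programming equations

We use the following two published results.

- (Miller 1968, Guo et al. 2015.) The function $U$ is the unique continuously differentiable solution of
$$\partial_tU(x,t)=\max_a\big\{r+\lambda[P^aU(x,t)-U(x,t)]\big\},\qquad U(x,0)=0.\tag{1}$$

- (Mamer 1986, Huang and Guo 2011.) The function $V$ is the unique locally bounded measurable solution of
$$V(x,t)=\max_aQ(x,a,t),\qquad Q(x,a,t)=\int_0^te^{-\lambda u}\big[r+\lambda P^aV(x,t-u)\big]du.\tag{2}$$

By (2), $V$ is continuous, and $Q$ is nondecreasing and continuously differentiable on $[0,\infty)$, with
$$\partial_tQ(x,a,t)=r+\lambda[P^aV(x,t)-Q(x,a,t)].\tag{3}$$
We set $V=Q=0$ at negative times. Integrating (1) gives, for every action $a$ and $0\le t'\le t$,
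$$U(x,t)\ge e^{-\lambda(t-t')}U(x,t')+\int_{t'}^te^{-\lambda(t-u)}\big[r+\lambda P^aU(x,u)\big]du.\tag{4}$$

### 2.2 Issues with a jump-by-jump comparison

A first attempt would bound the loss in one sojourn and induct on the number of jumps, as in value iteration. However, a single sojourn already exhausts both bounds of Theorem 3: the extremal instances in Section 6.4 offer a choice at only one state, which is visited once. Adding or multiplying such losses gives a bound that grows with the number of jumps. We need a comparison that passes through a jump with no further loss.

## 3 The Comparison Functions

For $\mu>0$ and $T\ge0$, define
$$Z_\mu(x,T)=\int_0^Te^{-\mu u}V(x,T-u)\,du,\qquad h_\mu(T)=\frac{1-e^{-\mu T}}{\mu}.$$
Thus $\mu Z_\mu$ is the value of a committed agent whose start is delayed by an exponential time of rate $\mu$. The function $Z_\mu$ is nonnegative and nondecreasing in $T$, and
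$$\partial_TZ_\mu=V-\mu Z_\mu,\qquad \lim_{\mu\to\infty}\mu Z_\mu=V.\tag{5}$$

Call a pair $(f,g)$ of continuously differentiable functions on an interval *admissible* if
$$f\ge0,\qquad g>0,\qquad g'\le-f,\qquad gf'\le-f^2.\tag{6}$$
For such a pair, put
$$F_\mu(\ell)=f(\ell)+\mu g(\ell),\qquad W_\mu(x,t,T)=F_\mu(T-t)\,Z_\mu(x,T).$$
Here $t$ is the time left to the flexible agent, $T$ is the time left to the committed agent before its delay, and $\ell=T-t$ is the latter's lead. For positive parameters $B$ and $s$, differentiation shows that these three pairs are admissible:

- **(P1)** $f=0$ and $g=1$, on $[0,\infty)$.
- **(P2)** $f(\ell)=1/\ell$ and $g(\ell)=1+\ln(B/\ell)$, on $(0,B]$.
- **(P3)** $f=g/s$ and $g(\ell)=e^{2-\ell/s}$, on $[s,2s]$.

The motivation, which the proofs do not rely on, is as follows. An agent delayed at rate $\mu$ can imitate flexible use of any actions with rates at least $\mu$. If the flexible agent uses a slower rate $\lambda$ and jumps, the imitator's delay rate falls to $\lambda$. As long as that jump does not occur, the imitator's clock runs slowly and its lead grows. Condition (6) makes the gain in lead pay for the longer delay.

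## 4 Main Results

Assumption 1 is in force throughout.

**Theorem 1.** For every CTMDP with $S$ states, every state $x$ and every $H>0$,
$$U(x,H)\le(\ln S+7)\,V(x,H).$$

The next theorem shows that this factor is optimal up to an additive constant.

**Theorem 2.** For all $S\ge2$, $A\ge2$ and $H>0$, there is a CTMDP with $S$ states, $A$ actions, reward rates in $[0,1]$ and no self-transitions, and a state $x$, such that $V(x,H)>0$ and
$$U(x,H)\ge(\ln S-3)\,V(x,H).$$

The dependence on $S$ disappears if the committed agent has extra time or the loss is measured additively.

**Theorem 3.** Let $x\in\mathcal S$ and $H>0$.

**(i)** For every $s>0$,
$$U(x,H)\le\Big(1+\ln\Big(1+\frac Hs\Big)\Big)V(x,H+s).$$
For each $H$ and $s$, no smaller factor is valid for all CTMDPs.

**(ii)** If all reward rates lie in $[0,1]$, then for every $s\ge0$,
$$U(x,H)-V(x,H+s)\le\frac{e^{-\lambda_{\min}s}}{2\lambda_{\min}}.$$
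For each $\lambda_{\min}$ and $s$, the right side is the supremum of the left side over all such CTMDPs and all horizons.

These bounds say what a regret guarantee against $V$ is worth when the benchmark is $U$.

**Corollary 1.** Let all reward rates lie in $[0,1]$.

**(i)** Suppose a learning algorithm has expected regret at most $R_K$ against $V(x,H)$ over $K$ episodes started at $x$. Its expected total reward is at least
$$K\max\Big\{U(x,H)-\frac1{2\lambda_{\min}},\ \frac{U(x,H)}{\ln S+7}\Big\}-R_K.$$

**(ii)** Suppose a committed agent may also revise its action at the points of an independent Poisson process of rate $\rho$. Its optimal value is at least $U(x,H)-1/(2\lambda_{\min}+2\rho)$.

Part (i) is immediate. For part (ii), add self-transitions at rate $\rho$ to every state–action pair. This leaves (1) unchanged and raises every jump rate by $\rho$, so Theorem 3(ii) applies.

**Remark 2.** A large ratio requires rewards to be scarce. If $r\le1$, then $U(x,H)\le s+U(x,H-s)$ for $0<s\le H$. Taking $s=V(x,H)>0$ and using Theorem 3(i) gives
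$$U(x,H)\le V(x,H)\Big(2+\ln\frac{H}{V(x,H)}\Big).$$
Accordingly, the instances in Theorem 2 have widely separated rates and rewards.

## 5 Examples

The first example separates (1) from (2). A state $x$ has two actions, both of rate one. The first pays at rate one and leads to a state that pays nothing forever. The second pays nothing and leads to a state that pays at rate one forever. Then
$$V(x,t)=\max\{1-e^{-t},\,t-1+e^{-t}\},\qquad \partial_tU(x,t)=\max\{1,t\}-U(x,t).$$
Hence $V(x,2)=1+e^{-2}\approx1.135$, whereas $U(x,2)=1+e^{-1}-e^{-2}\approx1.233$.

The second example shows that commitment can turn near-certain success into near-certain failure. A *line of length $u$* is a series of $n$ states, each left at rate $n/u$ under every action. Its traversal time tends to $u$ in probability as $n\to\infty$.

Let the deadline be one. At the initial state, action $j\in\{1,\dots,k\}$ has rate $2^j/\sqrt k$ and leads to the goal through a line of length $1-2^{-j}$. In the limit $n\to\infty$, this action succeeds exactly when its jump occurs before time $2^{-j}$. A committed agent therefore succeeds with probability at most $1/\sqrt k$. A flexible agent can start with action $k$ and use action $j$ during $(2^{-j-1},2^{-j}]$. It succeeds with probability at least $1-e^{-\sqrt k/2}$.

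## 6 Proofs

### 6.1 Preliminary lemmas

The first lemma is a smoothed form of the Bellman inequality.

**Lemma 1.** For every $(x,a)$, $T\ge0$ and $0<\nu\le\lambda(x,a)$,
$$r\,h_\nu(T)+\lambda P^aZ_\nu(x,T)\le V(x,T)+(\lambda-\nu)Z_\nu(x,T).$$

**Proof of Lemma 1.** By (3) and $Q\le V$,
$$\partial_tQ+\nu Q\ge r+\lambda P^aV-(\lambda-\nu)V.$$
Multiply by $e^{-\nu(T-t)}$ and integrate over $[0,T]$. The left side becomes $Q(x,a,T)$, which is at most $V(x,T)$. ∎

From now on, given $(x,a)$ and $\mu\ge\lambda_{\min}$, we write
$$\nu=\min\{\lambda(x,a),\mu\}.$$
The next lemma identifies the right speed for the committed agent's clock.

**Lemma 2.** Let $(f,g)$ be admissible, let $\ell=T-t$ lie in its domain, and set $b=F_\nu(\ell)/F_\mu(\ell)$. Then $\nu/\mu\le b\le1$, and at $(x,t,T)$,
$$\partial_tW_\mu+b\,\partial_TW_\mu\ \ge\ rF_\nu(\ell)h_\nu(T)+\lambda\big[P^aW_\nu-W_\mu\big].\tag{7}$$

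**Proof of Lemma 2.** The bounds on $b$ follow from
$$1-b=\frac{(\mu-\nu)g}{F_\mu},\qquad \mu F_\nu-\nu F_\mu=(\mu-\nu)f.\tag{8}$$
Since $\nu$ equals $\lambda$ or $\mu$, we have $(\lambda-\nu)W_\nu=(\lambda-\nu)W_\mu$. Multiplying Lemma 1 by $F_\nu$ therefore shows that the right side of (7) is at most $F_\nu V-\nu F_\mu Z_\mu$. By (5), the left side equals
$$-(1-b)F_\mu'Z_\mu+F_\nu(V-\mu Z_\mu).$$
By (8), the left side minus the right side is thus at least
$$\frac{\mu-\nu}{F_\mu}\big[-gF_\mu'-fF_\mu\big]Z_\mu
=\frac{\mu-\nu}{F_\mu}\big[(-gf'-f^2)+\mu g(-g'-f)\big]Z_\mu.$$
This is nonnegative by (6). ∎

To handle the reward term in (7), we will use
$$\Big(\frac1\ell+\nu\Big)h_\nu(T)\ge1\qquad\text{for }0<\ell\le T.\tag{9}$$
This follows from $h_\nu(T)\ge h_\nu(\ell)$ and $e^{-\nu\ell}\le1/(1+\nu\ell)$.

The following maximum principle turns inequalities such as (7) into bounds on $U$.

**Lemma 3.** Let $D\subset[0,\infty)\times\mathbb R^k$ be compact, and let $t$ denote the first coordinate of $z\in D$. For $x\in\mathcal S$ and $\mu\ge\lambda_{\min}$, let $\Phi_\mu(x,\cdot)$ be continuous on $D$.

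Suppose that whenever $U(x,t)>\Phi_\mu(x,z)$, each action $a$ admits a vector $d$ with first coordinate one such that $z-\eta d\in D$ for all small $\eta>0$ and
$$\lim_{\eta\downarrow0}\frac{\Phi_\mu(x,z)-\Phi_\mu(x,z-\eta d)}{\eta}\ \ge\ r+\lambda\big[P^a\Phi_\nu(x,z)-\Phi_\mu(x,z)\big].\tag{10}$$
Then $U(x,t)\le\Phi_\mu(x,z)$ for all $x$, $\mu$ and $z$.

**Proof of Lemma 3.** Suppose the conclusion fails for some $\mu_0$. Let $\mathcal R$ be the finite set consisting of $\mu_0$ and all jump rates. For small $\epsilon>0$, the function
$$U(x,t)-\Phi_\mu(x,z)-\epsilon t$$
has a positive maximum over $\mathcal S\times\mathcal R\times D$. Fix a maximizer $(x,\mu,z)$, an action $a$ attaining the maximum in (1) at $(x,t)$, and the corresponding $d$.

Comparison with $(x,\mu,z-\eta d)$ shows that $\partial_tU(x,t)-\epsilon$ is at least the limit in (10). Since $\nu\in\mathcal R$, comparison with $(y,\nu,z)$ gives
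$$\Phi_\nu(y,z)-\Phi_\mu(x,z)\ge U(y,t)-U(x,t)\qquad\text{for all }y.$$
Consequently $\partial_tU-\epsilon\ge r+\lambda[P^aU-U]=\partial_tU$ at $(x,t)$, a contradiction. ∎

Its first application bounds $U$ when the committed agent has a positive lead.

**Lemma 4.** For $0\le t<T$ and $\mu\ge\lambda_{\min}$,
$$U(x,t)\le\Big[\frac1{T-t}+\mu\Big(1+\ln\frac{T}{T-t}\Big)\Big]Z_\mu(x,T).$$

**Proof of Lemma 4.** Fix $0<s\le B$. Let $D=\{(t,T):t\ge0,\ t+s\le T\le B\}$, and let $\Phi_\mu=W_\mu$ be built from (P2).

If $U(x,t)>\Phi_\mu(x,t,T)$, then $t>0$ because $\Phi_\mu\ge0$. Take $d=(1,b)$, with $b$ from Lemma 2. A small step in direction $-d$ decreases $T$ and does not decrease $T-t$, so it stays in $D$. Since $g\ge1$, (9) gives $F_\nu h_\nu\ge1$, and (7) implies (10).

Lemma 3 now yields $U\le W_\mu$ on $D$. For a given pair $(t,T)$, choose $B=T$ and $s=T-t$. ∎

### 6.2 Proof of Theorem 1

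Lemma 4 multiplies the value at the longer horizon by a logarithm. The first proposition moves that logarithm to the original horizon, which preserves the leading constant in Theorem 1.

**Proposition 1.** For $0<s<H$,
$$U(x,H)\le\ln(H/s)\,V(x,H)+e\,V(x,H+s).$$

The second limits what can be gained from extra time.

**Proposition 2.** For each $x$, the function $V(x,t)/t^{7S}$ is nonincreasing on $(0,\infty)$.

Both are proved in Section 6.2.1.

**Proof of Theorem 1.** Take $s=H/(28S)$. Proposition 2 gives
$$V(x,H+s)\le\Big(1+\frac1{28S}\Big)^{7S}V(x,H)\le e^{1/4}V(x,H).$$
By Proposition 1, $U(x,H)\le(\ln S+\ln28+e^{5/4})V(x,H)$. Finally, $\ln28+e^{5/4}<7$. ∎

#### 6.2.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We use two committed clocks. Let $q=\ln(H/s)>0$, let $W_\mu$ be built from (P3), and set
$$D=\{(t,T,T'):\ t\ge0,\ \ s\le T-t\le2s,\ \ T-s\le T'\le H\},$$
$$\Phi_\mu(x,t,T,T')=W_\mu(x,t,T)+q\mu Z_\mu(x,T').$$

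On the face $t=0$, we have $U=0\le\Phi_\mu$. On the face $T-t=2s$, both $T$ and $T'$ are at least $t+s$, and $t+s\le H$. Monotonicity of $Z_\mu$ and Lemma 4 then give
$$\Phi_\mu\ge\Big[\frac1s+\mu(1+q)\Big]Z_\mu(x,t+s)\ge U(x,t).$$
Hence any point with $U>\Phi_\mu$ has $t>0$ and $T-t<2s$.

At such a point take $d=(1,b,\nu/\mu)$, where $b$ is given by Lemma 2 for (P3). Since $\nu/\mu\le b\le1$, a step in direction $-d$ decreases $T'$ and decreases neither $T-t$ nor $T'-T$. Small steps therefore stay in $D$.

On $[s,2s]$, the pair (P3) has $g\ge1$ and $f\ge1/\ell$. By (9), the reward term in (7) is at least $r$. Add $q$ times inequality (7) for (P1) at $(x,t,T')$. Its clock speed is $\nu/\mu$ and its reward term is nonnegative, so the sum implies (10).

Lemma 3 at the point $(H,H+s,H)$ gives
$$U(x,H)\le e\Big(\frac1s+\mu\Big)Z_\mu(x,H+s)+q\mu Z_\mu(x,H).$$
Let $\mu\to\infty$ and use (5). ∎

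**Proof of Proposition 2.** Write $Q'=\partial_tQ$. Because $V=\max_aQ$, it suffices to prove $tQ'\le7S\,Q$.

Fix $(x,a)$ and $t>0$, and put $Q_0=Q(x,a,t)$. Start the process at $(x_0,a_0)=(x,a)$ at time $t_0=0$. At its $n$th jump time $t_n$, on arrival at $x_n$, choose $a_n$ to maximize $Q(x_n,\cdot,t-t_n)$, breaking ties in a fixed order. Let $(X_w,\alpha_w)$ be the state and action at elapsed time $w$. For $u\ge0$ and $n\ge1$, define
$$Y_w^u=Q(X_w,\alpha_w,t-u-w),$$
$$\Delta_n(u)=V(x_n,t-u-t_n)-Q(x_n,a_n,t-u-t_n).$$
Then $\Delta_n(u)\ge0$ and $\Delta_n(0)=0$. All sums over jump times below start at $n=1$.

*Step 1. A martingale identity.* For $0\le u\le t$, the process
$$Y_w^u+\int_0^wr(X_v,\alpha_v)\,dv+\sum_{t_n\le w}\Delta_n(u),\qquad 0\le w\le t-u,\tag{11}$$
is a martingale. Indeed, by (3) its derivative between jumps is $-\lambda(P^aV-Q)$, evaluated at the current pair. At a jump to $y$ it changes by $V(y,\cdot)-Q$, and the compensator of these changes cancels the derivative. Integrability holds because the rates are bounded.

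In particular, $Y^0$ is a nonnegative supermartingale starting from $Q_0$. Subtracting the expectations of (11) for $0$ and $u$ gives, for $w\le t-u$,
$$\mathbb E[Y_w^0-Y_w^u]=Q_0-Q(x,a,t-u)+\mathbb E\sum_{t_n\le w}\Delta_n(u).\tag{12}$$
Drop the sum, divide by $u$ and let $u\downarrow0$. Bounded convergence yields
$$Q'(x,a,t)\le\mathbb E\,Q'(X_w,\alpha_w,t-w),\qquad 0\le w<t.\tag{13}$$

*Step 2. A crude exponent.* Let $\sigma$ be the first time the process occupies a given pair $(y,c)$. Since $Q'\ge0$,
$$\int_0^t\mathbf 1\{(X_w,\alpha_w)=(y,c)\}\,Q'(y,c,t-w)\,dw\le\mathbf 1\{\sigma\le t\}\,Y_\sigma^0.$$
By optional stopping, the right side has expectation at most $Q_0$. Integrating (13) and summing over pairs gives $tQ'(x,a,t)\le SA\,Q_0$.

There is therefore a smallest $\kappa\in[1,\infty)$ such that $vQ'(y,c,v)\le\kappa Q(y,c,v)$ for all $y$, $c$ and $v>0$. For $0\le u\le v$, it follows that
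$$Q(y,c,v-u)\ge(1-u/v)^\kappa Q(y,c,v)\ge(1-\kappa u/v)\,Q(y,c,v).\tag{14}$$

*Step 3. The cost of planning for the wrong deadline.* Put $R(u)=\mathbb E\sum_{t_n\le t/2}\Delta_n(u)$. Then $R(u)=0$ for $u\ge t$. We claim that
$$R(u)\le Q_0\min\{1,\,2\kappa u/t\},\qquad 0\le u\le t.\tag{15}$$
Terms with $t_n>t-u$ vanish, so (11) at $w=t-u$ gives $R(u)\le Q(x,a,t-u)\le Q_0$. This proves (15) for $u\ge t/2$. For $u\le t/2$, use also (12) with $w=t/2$ and (14) with $v=t/2$:
$$R(u)\le\mathbb E[Y_{t/2}^0-Y_{t/2}^u]\le\frac{2\kappa u}{t}\,\mathbb EY_{t/2}^0\le\frac{2\kappa u}{t}\,Q_0.$$

*Step 4. Improving the exponent.* Integrate (13) over $[0,t/2]$ and split the integral into sojourns. The initial sojourn contributes at most $Q_0$. For $n\ge1$, let $\tau_n=t_{n+1}-t_n$. A sojourn starting at $t_n\le t/2$ contributes at most
$$Q(x_n,a_n,t-t_n)-Q(x_n,a_n,t-t_{n+1})
=V(x_n,t-t_n)-V(x_n,t-t_{n+1})+\Delta_n(\tau_n).$$

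Fix a state $y$, and let $\sigma$ now be the first jump time at which the process enters $y$. The $V$-differences with $x_n=y$ are increments of one nondecreasing function over disjoint intervals. Their sum is at most
$$\mathbf 1\{\sigma\le t/2\}V(y,t-\sigma)=\mathbf 1\{\sigma\le t/2\}Y_\sigma^0.$$
Summed over $y$, these differences have expectation at most $SQ_0$.

Given the history up to $t_n$, the time $\tau_n$ has an exponential density, and $\lambda e^{-\lambda u}\le1/(eu)$ for every $\lambda$. Hence (15) gives
$$\mathbb E\sum_{t_n\le t/2}\Delta_n(\tau_n)\le\int_0^t\frac{R(u)}{eu}\,du\le\frac{1+\ln(2\kappa)}{e}\,Q_0.$$
Altogether,
$$\frac t2\,Q'(x,a,t)\le\Big[1+S+\frac{1+\ln(2\kappa)}e\Big]Q_0.$$

The triple $(x,a,t)$ was arbitrary. The minimality of $\kappa$ and the inequality $1+\ln(2\kappa)\le\ln8+\kappa/4$ now imply
$$\kappa\le2S+2+\frac{2\ln8}{e}+\frac\kappa{2e}\le2S+3.6+\frac\kappa5.$$
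Thus $\kappa\le2.5S+4.5\le7S$. ∎

### 6.3 Proof of Theorem 2

Our instances contain two terminal states $o,o'$, which pay nothing and jump to each other at rate one. Given $\epsilon>0$, we say that an action *cashes $c$* if it has jump rate $1/\epsilon$, pays at rate $c/\epsilon$ and leads to $o$. With time $t$ remaining it earns $c(1-e^{-t/\epsilon})$.

**Proof of Theorem 2.** The claim is trivial for $S<13$, since then $\ln S<3$. Rescaling time and rewards preserves $U/V$, so we may take $H=1$ and ignore the constraint $r\le1$. Duplicating actions reduces the problem to $A=2$.

*Step 1. Constructing the instance.* Let $m=\lfloor(S-3)/5\rfloor\ge2$ and $n=4(m+1)$. Use the $5m+3$ states
$$x_2,\dots,x_m,\qquad y_3,\dots,y_n,\qquad o,o',$$
and add unreachable states to make the total $S$. Write $x_1=y_{n+1}=o$ and $\gamma_i=e\,i\,2^{-i-1}$.

- At $y_i$, the action *stop* cashes $\epsilon^{-i}$. The action *wait* leads to $y_{i+1}$ at rate $\epsilon i/2$.
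- At $x_i$, the action *try* leads to $y_{i+1}$ at rate $\gamma_i\epsilon^{i+1}$. The action *skip* leads to $x_{i-1}$ at rate $1/\epsilon$.

Only *stop* pays a reward. The initial state is $x_m$.

*Step 2. Bounding the committed value.* For $i\ge2$ and $t\in[0,1]$, let
$$v_i(t)=(1-t/2)^{-i},\qquad \bar v_i(t)=\max\{1,v_i(t)/e\}.$$
We have $v_i'=(i/2)v_{i+1}$ and $v_{i+1}\ge v_i$. Therefore $(i/2)\bar v_{i+1}\le v_i'\max\{1/v_i,1/e\}$, and
$$\frac i2\int_0^t\bar v_{i+1}(u)\,du\le\int_1^{v_i(t)}\max\Big\{\frac1z,\frac1e\Big\}dz\le\bar v_i(t).\tag{16}$$
The last integral equals $\ln v_i(t)\le1$ if $v_i(t)\le e$, and equals $v_i(t)/e$ otherwise.

By (2),
$$\epsilon^iV(y_i,t)\le\max\Big\{1,\ \frac i2\int_0^t\epsilon^{i+1}V(y_{i+1},u)\,du\Big\}.$$
Downward induction using (16) gives $\epsilon^iV(y_i,t)\le\bar v_i(t)$. For $2\le i\le m$ and $t\le1$, it follows that
$$Q(x_i,\mathrm{try},t)\le\gamma_i\int_0^1\bar v_{i+1}(u)\,du\le e2^{-i}\bar v_i(1)=1,$$
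because $v_i(1)=2^i>e$. Also $Q(x_i,\mathrm{skip},t)\le V(x_{i-1},t)$. Induction on $i$ yields $V(x_m,1)\le1$. This value is positive, since a reward is reached with positive probability.

*Step 3. The flexible value on the birth chain.* Let $\epsilon\to0$ along a sequence, and define
$$\phi_i(t)=\liminf\epsilon^iU(y_i,t),\qquad \psi_i(t)=\liminf U(x_i,t).$$
Inequality (4) for *stop* gives $\phi_i(t')\ge1$ for $t'>0$ and $i\le n$. Apply (4) to *wait*, use Fatou's lemma, and let $t'\downarrow0$. This gives
$$\phi_i(t)\ge1+\frac i2\int_0^t\phi_{i+1}(u)\,du,\qquad t>0,\quad 3\le i\le n.$$
By downward induction, for $0<t\le1$,
$$\phi_i(t)\ge\sum_{j=0}^{n-i}\binom{i+j-1}{j}\Big(\frac t2\Big)^j=v_i(t)\,\mathbb P(N\le n).$$
Here $N$ is the number of independent trials needed for $i$ successes, with success probability $1-t/2\ge1/2$. Its mean and variance are at most $2i$. Chebyshev's inequality gives, for $3\le i\le m+1$,
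$$\phi_i(t)\ge\beta v_i(t),\qquad \beta=1-\frac1{2m+2}.\tag{17}$$

*Step 4. Trying the entry points in turn.* Let $\theta_i=1-1/(i-1)$, so that $0=\theta_2<\dots<\theta_{m+1}<1$. For $t'>\theta_i$, inequality (4) for *skip* gives $\psi_i(t')\ge\psi_{i-1}(\theta_i)$. Apply (4) to *try* on $[t',\theta_{i+1}]$, use Fatou's lemma and (17), and let $t'\downarrow\theta_i$. We obtain
$$\psi_i(\theta_{i+1})\ge\psi_{i-1}(\theta_i)+\beta\gamma_i\int_{\theta_i}^{\theta_{i+1}}v_{i+1}(u)\,du.$$
By convexity of $z^i$ and the bound $(1-1/i)^{i-1}\ge1/e$,
$$\gamma_i\int_{\theta_i}^{\theta_{i+1}}v_{i+1}(u)\,du
=e\Big[\Big(\frac i{i+1}\Big)^i-\Big(\frac{i-1}i\Big)^i\Big]
\ge\frac{e\,(1-1/i)^{i-1}}{i+1}\ge\frac1{i+1}.$$
Summing over $i$ and using $m+2\ge S/5$,
$$\psi_m(1)\ge\beta\sum_{i=2}^m\frac1{i+1}\ge\ln\frac{m+2}3-\frac16\ge\ln S-\ln15-\frac16>\ln S-3.$$
Together with Step 2, this proves the theorem for sufficiently small $\epsilon$. ∎

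### 6.4 Proof of Theorem 3

*Step 1. The bound in (i).* Apply Lemma 4 with $t=H$ and $T=H+s$, and let $\mu\to\infty$.

*Step 2. The bound in (ii).* Write $c=\lambda_{\min}$. On $D=\{(t,T):0\le t\le T\le H+s\}$, set
$$\Phi_\mu=\mu Z_\mu(x,T)+C_\mu(t,T),\qquad
C_\mu=\frac12\Big(\frac1c+\frac1\mu\Big)e^{-c(T-t)}-\frac{e^{-\mu T}}\mu.$$
Since $\mu\ge c$, we have $C_\mu(0,T)\ge0$. Thus $U>\Phi_\mu$ forces $t>0$. Take $d=(1,b)$ with $b=\nu/\mu$, so that small steps in direction $-d$ stay in $D$. With $\ell=T-t$,
$$\partial_tC_\mu+b\,\partial_TC_\mu=\frac{1-b}2\Big(1+\frac c\mu\Big)e^{-c\ell}+be^{-\mu T},$$
$$\lambda(C_\nu-C_\mu)=\nu(C_\nu-C_\mu)=\frac{1-b}2e^{-c\ell}-e^{-\nu T}+be^{-\mu T}.$$
Hence
$$\partial_tC_\mu+b\,\partial_TC_\mu\ge e^{-\nu T}+\lambda(C_\nu-C_\mu).$$
Add inequality (7) for (P1), whose reward term is $r(1-e^{-\nu T})\ge r-e^{-\nu T}$. The result is (10). Apply Lemma 3 at $(H,H+s)$ and let $\mu\to\infty$.

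*Step 3. Sharpness of (i).* Let $T=H+s$, fix $0<u_1<\dots<u_{k+1}=H$, and use the lines of Section 5, with $\epsilon=1/n$. At the initial state $x$, action $0$ cashes $1$. Action $j\in\{1,\dots,k\}$ pays nothing and leads at rate $1/n$ to a rewardless line of length $u_j$. The line ends in a state where every action cashes $n/(T-u_j)$.

Entering line $j$ with time $u$ remaining is worth $n\,\mathbb P(\zeta_j\le u)/(T-u_j)$, where $\zeta_j$ is the time needed to reach $o$. As $n\to\infty$, we have $\zeta_j\to u_j$ in probability, so
$$Q(x,j,T)\le\frac1{T-u_j}\int_0^T\mathbb P(\zeta_j\le u)\,du\longrightarrow1.$$
Thus $V(x,T)\to1$. Applying (4) with action $0$ on $[0,u_1]$ and action $j$ on $[u_j,u_{j+1}]$ gives
$$\liminf_{n\to\infty}U(x,H)\ge1+\sum_{j=1}^k\frac{u_{j+1}-u_j}{T-u_j}.$$
As the partition of $[0,H]$ is refined, the right side tends to $1+\ln(T/s)$.

*Step 4. Sharpness of (ii).* By rescaling time, assume $\lambda_{\min}=1$. Fix an integer $k\ge1$, and put $H=2k+2$ and $T=H+s$. For $1\le j\le k^2$, let
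$$\delta_j=s+j/k,\qquad G_j=k+e^{-\delta_j}.$$
At the initial state $x$, action $j$ has rate one and pays nothing. It leads to a rewardless line of length $T-\delta_j-G_j\ge1$, then to a line of length $G_j$ paying at rate one, and then to $o$. For large $n$, all rates are at least one.

As $n\to\infty$, the value of entering route $j$ with time $T-u$ remaining tends to $G_j-\min\{(u-\delta_j)^+,G_j\}$. This limit vanishes for $u\ge\delta_j+G_j$. By bounded convergence,
$$Q(x,j,T)\longrightarrow G_j-e^{-\delta_j}(1-e^{-G_j})\le k+e^{-k}.$$

A flexible agent with horizon $H$ can use action $j$ at elapsed times $w\in((j-1)/k,j/k]$. In the limit, a jump at such a time earns $G_j\ge k+e^{-s-w-1/k}$. Integrating against $e^{-w}dw$ over $[0,k]$ gives
$$\liminf_{n\to\infty}\big[U(x,H)-V(x,H+s)\big]\ge\tfrac12e^{-s-1/k}(1-e^{-2k})-(k+1)e^{-k}.$$
The right side tends to $e^{-s}/2$ as $k\to\infty$. ∎

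## 7 Conclusions

Acting only at jumps costs, in the worst case, a factor of $\ln S+O(1)$ in a finite-horizon CTMDP. With reward rates in $[0,1]$, the worst-case additive cost is $1/(2\lambda_{\min})$. Neither quantity grows with the horizon or the number of jumps, and both convert regret guarantees for committed learners into guarantees against the HJB value.

We have not optimized the constants $7$ and $-3$, and we do not know whether the worst-case ratio minus $\ln S$ converges. The additive bound is approached over long horizons, so the exact worst case for a fixed value of $\lambda_{\min}H$ is still open. Our ratio bounds concern reward maximization. The corresponding questions for cost minimization and for two-player games also remain open.

## References

Bruss, F. T. (2000). Sum the odds to one and stop. *Annals of Probability* 28.

Butkova, Y., H. Hatefi, H. Hermanns, and J. Krčál (2015). Optimal continuous time Markov decisions. *ATVA 2015*. arXiv:1507.02876.

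Feinberg, E. A. (2004). Continuous time discounted jump Markov decision processes: a discrete-event approach. *Mathematics of Operations Research* 29.

Gao, X. and X. Y. Zhou (2022). Square-root regret bounds for continuous-time episodic Markov decision processes. arXiv:2210.00832. Published in *Mathematics of Operations Research*, doi:10.1287/moor.2022.0283.

Guo, X., X. Huang, and Y. Huang (2015). Finite-horizon optimality for continuous-time Markov decision processes with unbounded transition rates. *Advances in Applied Probability* 47.

Huang, Y. and X. Guo (2011). Finite horizon semi-Markov decision processes with application to maintenance systems. *European Journal of Operational Research* 212.

Krylov, N. V. (1999). Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability* 4.

Mamer, J. W. (1986). Successive approximations for finite horizon, semi-Markov decision processes with application to asset liquidation. *Operations Research* 34.

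Meng, H., N. Chen, and X. Gao (2026). Reinforcement learning for continuous-time jump Markov decision processes with applications to network dynamic pricing. arXiv:2608.20680.

Miller, B. L. (1968). Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM Journal on Control* 6.

Neuhäußer, M. R., M. Stoelinga, and J.-P. Katoen (2009). Delayed nondeterminism in continuous-time Markov decision processes. *FoSSaCS 2009*.

O'Cinneide, C. A. (1999). Phase-type distributions: open problems and a few properties. *Stochastic Models* 15.

Rabe, M. N. and S. Schewe (2011). Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Informatica* 48. arXiv:1004.4005.

Wästlund, J. (2011). When only the last one will do. arXiv:1104.3049.

Yao, R. (2002). A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models* 18.

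Zhong, T. (2026). The optimal cost of holding actions fixed in jump control. arXiv:2605.24878.
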